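# The Iteration Complexity of $K$-EFCE Regret Minimization with Behavioral Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-EFCE of Song, Mei and Bai (2022), a player keeps receiving recommendations until she has disobeyed $K$ of them. Their algorithm plays one behavioral policy per round, and its regret bound is exponential in $K$. A learner that may correlate its recommendations across information sets is known to avoid this cost. We ask what the cost must be for a learner that plays behavioral policies.

On game trees with at most $N$ sequences, we show that the number of rounds such a deterministic learner needs to reach average $K$-EFCE regret $1/N$ is
$$N^{\Theta(\min\{K,\ \log N/\log\log N\})}\qquad\text{for all }1\le K\le\infty .$$
Thus the exponential dependence on $K$ is necessary up to order $\log N/\log\log N$, and it stops there. The lower bound is unconditional. The upper bound uses a duality between regret and martingales of strategy modifications, together with a branching representation of recommendation histories.

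## 1 Introduction

We study no-regret learning of correlated equilibria in extensive-form games with perfect recall. A learner in such a game usually maintains a *behavioral policy*, which randomizes independently at each information set (infoset). By Kuhn's theorem (Kuhn, 1953), behavioral policies attain the same payoffs as mixed strategies.

Song et al. (2022) introduced a hierarchy of equilibria, the $K$-EFCE, which starts from the extensive-form correlated equilibrium (EFCE) at $K=1$. Their deterministic algorithm $K$-EFR minimizes the associated regret with behavioral policies. With $X$ infosets, $A$ actions and depth $H\ge K$, it reaches accuracy $\varepsilon$ in $\widetilde O\big(\binom HK XA^K/\varepsilon^2\big)$ rounds. They justify the exponential factor by counting recommendation histories, but give no lower bound that grows with $K$.

Counting cannot settle the matter, because the learner decides which histories occur. With a mixed strategy it can make every recommendation after the first deviation uninformative, and the hierarchy collapses. A behavioral policy cannot do this, since its recommendation at an infoset is independent of the earlier ones. This leads to our question: *how many levels of the $K$-EFCE hierarchy must a behavioral learner pay for?*

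Our results are the following.

- We determine the iteration complexity for every $K$, up to a constant factor in the exponent (Section 3). For unlimited deviations it is $N^{\Theta(\log N/\log\log N)}$, compared with $N^{O(1)}$ for mixed strategies.
- We prove a regret lower bound of $(K\log A)^{-O(K)}\min\{T,\sqrt{XA^KT}\}$ (Section 4). In particular, for each fixed $K$, the rate of $K$-EFR is optimal among deterministic behavioral learners up to logarithmic factors.
- We prove that $N^{O(\log N/\log\log N)}$ rounds suffice at $K=\infty$ on every tree (Section 5). This bound counts rounds only. We also give an explicit algorithm that uses $N^{O(\log N)}$ rounds and convex programs of that size.

### 1.1 Related work

**Learning against repeated deviations.** The algorithms of Morrill et al. (2021) and Song et al. (2022) handle unlimited deviations, with guarantees that can be exponential in the size of the tree. Von Stengel and Forges (2008) observed that off-path recommendations can be made uninformative. Zhang and Sandholm (2024, Section 6) note that this gives polynomial learning dynamics for the $\infty$-EFCE, which they call full EFCE. Those dynamics use non-behavioral strategies. The behavioral correlated equilibrium in their paper also imposes counterfactual constraints, which we do not consider.

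**Behavioral versus mixed strategies.** The closest earlier separation is due to Zhang et al. (2024). They point out that Kuhn's equivalence fails for nonlinear deviations, and prove that behavioral learners face a PPAD-hard problem against low-degree deviations. Their obstacle is the computation of fixed points. For $K$-EFCE, fixed points are obtained from linear systems, and our obstacle is the number of rounds. Daskalakis et al. (2024) prove an exponential lower bound for the much larger class of all swap deviations.

**Techniques.** Playing a fixed point of a mixture of deviations is the template of Gordon et al. (2008). Our lower bound uses the adversary of Hazan and Kale (2007), which pays along the residual of a fixed-point equation. It also uses a tree of time periods with randomly skipped subtrees, an idea from the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Our duality is modeled on the use of martingale variation in repeated games with incomplete information (Mertens and Zamir, 1977; De Meyer, 1996).

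## 2 Preliminaries

**Trees and policies.** We consider one player. Each infoset $x$ has a finite action set, and a *sequence* is an infoset-action pair. Let $\Sigma$ be the set of sequences, suppose $|\Sigma|\le N$, and put $\ell=\lceil\log_2N\rceil$. By perfect recall, each $\sigma\in\Sigma$ has a unique path $(x_1,a_1),\dots,(x_h,a_h)=\sigma$. Branches may end at different depths.

A *policy* $\pi$ always means a behavioral policy. Its sequence form is $\pi[\sigma]=\prod_k\pi(a_k|x_k)$, and inner products and norms of policies refer to this vector.

**Strategy modifications.** A modification $\phi\in\Phi^\infty$ selects an action $\phi(x_h,b_{1:h})$ at each infoset $x_h$, given the recommendations $b_{1:h}$ along its path. It belongs to $\Phi^K$ if it ignores all recommendations after the $K$-th position at which $b_k\ne a_k$. The modified policy has sequence form
$$(\phi\diamond\pi)[\sigma]=\sum_{b_{1:h}}\ \prod_{k=1}^h\pi(b_k|x_k)\,\mathbf 1\{\phi(x_k,b_{1:k})=a_k\}.\tag{1}$$
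For a distribution $\mu$ over modifications, let $\mu\diamond\pi=\mathbb E_{\phi\sim\mu}[\phi\diamond\pi]$. We call $\pi$ a *fixed point* of $\mu$ if $\mu\diamond\pi=\pi$ in sequence form.

**Feedback protocol.** In round $t$ the learner chooses a policy $\pi^t$ and then observes a reward vector $u^t\in[0,1]^\Sigma$. The coordinate $u^t(\sigma)$ is the immediate reward at $\sigma$, weighted by the reaching probability of chance and the opponents. As in Song et al. (2022), the $K$-EFCE regret is
$$R_K^T=\max_{\phi\in\Phi^K}\sum_{t=1}^T\langle u^t,\ \phi\diamond\pi^t-\pi^t\rangle .$$
If every player has $R^T_K\le\varepsilon T$, the uniform mixture of the played product policies is an $\varepsilon$-approximate $K$-EFCE.

Learners are deterministic unless stated otherwise. Our lower bound also covers randomized learners if the opponent sees $\pi^t$ before choosing $u^t$.

## 3 Iteration complexity of $K$-EFCE regret

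### 3.1 Main result

Let $\mathsf T_K(N)$ be the least $T\ge1$ such that, on every tree with at most $N$ sequences, some learner guarantees $R_K^T\le T/N$ for all reward sequences.

**Theorem 1 (Iteration complexity).** *There are constants $c,C,N_0>0$ such that for all $N\ge N_0$ and $1\le K\le\infty$,*
$$N^{cK_\star}\le\mathsf T_K(N)\le N^{CK_\star},\qquad K_\star=\min\Big\{K,\frac{\log N}{\log\log N}\Big\}.$$

The theorem combines Proposition 3, Theorem 4 and Theorem 5 below (Appendix B.3).

**Comparison with mixed strategies.** The observation of von Stengel and Forges works as follows. Run a learner for $K=1$, draw a pure policy from $\pi^t$, and put a default action at each infoset that this pure policy does not itself reach. Against the resulting mixed strategy, every modification acts like a member of $\Phi^1$. So polynomially many rounds suffice for all $K$, and Theorem 1 gives a superpolynomial separation between the two kinds of strategy.

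### 3.2 Properties of smoothed fixed points

For each $\sigma$, let $\phi_\sigma$ be a modification that ignores recommendations and plays every action on the path to $\sigma$. Let $\nu$ be the law of $\phi_\sigma$ for a uniform $\sigma\in\Sigma$, and define
$$\Delta_K=\{(1-N^{-3})\mu+N^{-3}\nu:\ \mu\text{ a distribution on }\Phi^K\}.$$
This smoothing changes each coordinate of (1) by at most $N^{-3}$. Hence
$$R_K^T\le\frac T{N^2}+\max_{\mu\in\Delta_K}\sum_{t=1}^T\langle u^t,\mu\diamond\pi^t-\pi^t\rangle.\tag{2}$$

**Lemma 2 (Smoothed fixed points).** *Every $\mu\in\Delta_\infty$ has a fixed point. For any such fixed point $\pi$ and any $\sigma$, we have $\pi[\sigma]\ge N^{-4}$. Moreover, with probability at least $1-N^{-3}$, recommendations drawn from $\pi$ along the path to $\sigma$ differ from that path in at most $J:=7\ell$ positions.*

So only $O(\log N)$ deviations matter at a smoothed fixed point, which already gives a quasi-polynomial algorithm.

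**Proposition 3 (An explicit learner).** *Let $K'=\min\{K,J+1\}$. There is a learner with*
$$R_K^T\le N^{K'+1}\sqrt T+2T/N^2 .$$
*Each round requires one Euclidean projection onto an explicit polytope of size $N^{O(K')}$ and one stationary distribution per infoset.*

Both statements are proved in Appendix B.

## 4 Lower bound for $K$-EFCE regret

**Game description.** The tree $\mathcal G(K,A,X)$ has infosets $x_1,\dots,x_K$ with $A$ actions each. Action $0$ continues to the next infoset, and every other action ends the game. After action $0$ at $x_K$, the opponent selects one of $X$ final infosets, each with actions $\pm1$. The opponent also sets the terminal rewards, which lie in $[0,1]$.

**Theorem 4 (Lower bound).** *Let $K,X,T\ge1$, $A\ge2$ and $\alpha=\lceil\log_2A\rceil$, and suppose $A\ge18K^2\alpha^2$. For every learner on $\mathcal G(K,A,X)$, there is a randomized opponent against which*
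$$\mathbb E R_K^T\ \ge\ \frac{1}{8\,(800K^4\alpha^6)^{K}}\ \min\Bigg\{T,\ \sqrt{X\Big(\frac A{18K^2\alpha^2}\Big)^KT}\Bigg\}.$$

When $X\ge A^K$, we can pad this tree to uniform depth $H=K+1$ with $A$ actions everywhere, using $O(X)$ infosets. It then fits the model of Song et al. (2022, Section 4), where $K$-EFR has regret $O_K(\sqrt{XA^KT\log A})$. For fixed $K$, their bound is therefore tight up to a power of $\log A$.

**Proof overview.** The opponent draws a hidden modification and reveals it gradually. If the learner is far from a fixed point of its conditional mean, the opponent charges the residual. We design the modification so that every approximate fixed point acts as a clock: the recommendation at $x_k$ shows the $k$-th digit of the current time period. A deviator who disobeys $K$ times can then distinguish nearly $A^K$ periods and use a different final policy in each. Reading a digit costs a factor $(K\log A)^{O(1)}$ in reaching probability. This is why accuracy $1/N$ allows order $\log N/\log\log N$ digits. The full proof is in Appendix C.

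## 5 Minimizing $\infty$-EFCE regret

**Learner description.** Consider martingales $\mu_1,\dots,\mu_{n+1}$ with values in $\Delta_\infty$ on finite probability spaces. Equip each with adapted policies $\pi_t$ such that $\pi_t$ is a fixed point of $\mu_t$. We call this a *fixed-point martingale*. Define
$$W_n(\mu)=\sup\ \mathbb E\sum_{t=1}^n\|\mu_{t+1}\diamond\pi_t-\pi_t\|_1,$$
where the supremum is over fixed-point martingales with $\mu_1=\mu$.

Let $r\in\mathbb R^{\Phi^\infty}$ be the vector of cumulative regrets. With $n$ rounds left, the learner uses the potential
$$U_n(r)=\sup_{\mu\in\Delta_\infty}\{\langle\mu,r\rangle+W_n(\mu)\}.$$
It plays a policy under which no reward vector can raise the potential by more than a small tolerance. Such a policy exists by Brouwer's theorem. We do not claim that it can be found efficiently.

**Theorem 5 (Upper bound).** *For all sufficiently large $N$, there is $T=N^{O(\log N/\log\log N)}$ such that this learner guarantees $R_\infty^T\le14T/N^2$ on every tree with at most $N$ sequences.*

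The theorem follows from (2) and the next two lemmas, with $\varepsilon=T/N^2$.

**Lemma 6 (Duality).** *For every $\varepsilon>0$, the tolerance can be chosen so that*
$$\max_{\mu\in\Delta_\infty}\sum_{t=1}^T\langle u^t,\mu\diamond\pi^t-\pi^t\rangle\le\sup_\mu W_T(\mu)+\varepsilon .$$

**Lemma 7 (Variation of fixed-point martingales).** *For all sufficiently large $N$, there is $T=2^{O(\ell^2/\log\ell)}$, depending only on $N$, such that $\sup_\mu W_T(\mu)\le12T/N^2$.*

**Proof overview.** For Lemma 7, we sample a deviator's recommendation history by a branching procedure that draws only from $\mu_t$ and never consults $\pi_t$. Each sample carries a label, which records how many bits of $t$ the procedure used.

Because $\mu_t$ is a martingale, one draw typically adds only $O(\log\ell)$ bits. Because the tree has at most $N$ sequences, one infoset adds at most $O(\ell)$ bits, except with small probability. Adding that many bits typically takes many draws, and by Kac's formula many draws mean a small reaching probability. An exponential moment of the label turns this trade-off into a total of $O(\ell^2/\log\ell)$ bits. On finer time scales the histories barely change. The full proof is in Appendix D.

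## 6 Conclusion

At accuracy $1/N$, a behavioral learner pays a polynomial factor per level of the $K$-EFCE hierarchy for $\Theta(\log N/\log\log N)$ levels, after which the order of the exponent stops growing. Two questions remain open. One is whether the optimal exponent can be attained with comparable running time. The other is the optimal rate at accuracies much coarser than an inverse polynomial. Our lower bound concerns adversarial opponents and does not rule out faster convergence in self-play.

## References

- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. STOC, 2024.
- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.
- B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.*, 1996.
- G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML, 2008.
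- E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NeurIPS, 2007.
- H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 1977.
- D. Morrill, R. D'Orazio, M. Lanctot, J. R. Wright, M. Bowling, A. Greenwald. Efficient deviation types and learning for hindsight rationality in extensive-form games. ICML, 2021.
- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
- Z. Song, S. Mei, Y. Bai. Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223, 2022.
- B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.
- B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.
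- B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670, 2024.
- B. H. Zhang, T. Sandholm. On the outcome equivalence of extensive-form and behavioral correlated equilibria. AAAI, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Technical tools

We use the classical cycle formula of Kac. Suppose a state $0$ of a finite Markov chain is reachable from every state. Then the stationary distribution $p^*$ is unique. An excursion from $0$, counting its start but not its return, visits each state $b$ an expected $p^*(b)/p^*(0)$ times.

**Lemma A.1 (Approximate stationarity).** *Let $(\beta_s)$ be a finite Markov chain with kernel $Q$. Suppose that $\tau=\min\{s\ge1:\beta_s=0\}$ is surely at most $L$ from every starting state. Then for every distribution $p$ and set of states $S$,*
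$$|p(S)-p^*(S)|\le L\|p-pQ\|_1 .$$

*Proof.* Let $F(b)=\mathbb E_b\sum_{0\le s<\tau}(\mathbf 1_S(\beta_s)-p^*(S))$. Then $|F|\le L$, and $F(0)=0$ by the cycle formula. Conditioning on the first step gives $F-QF=\mathbf 1_S-p^*(S)$. Therefore $p(S)-p^*(S)=(p-pQ)F$. ∎

Given distributions $\kappa_t$ on a finite set, call an interval $I$ of times *$\delta$-stable* if $\sum_o\min_{s\in I}\kappa_s(o)\ge1-\delta$.

**Lemma A.2 (Stable intervals).** *Let $Y_1,\dots,Y_{T+1}$ be a martingale of nonnegative vectors with at most $N$ coordinates. Suppose $y_t=\|Y_t\|_1\in[N^{-4},1]$, and put $\kappa_t=Y_t/y_t$. Let $\delta\in(0,1]$ and let $j\ge1$ be an integer. With probability at least $1-2^{-j}$, the set $[T+1]$ can be partitioned into $O(j\ell^2/\delta^2)$ intervals that are $\delta$-stable.*

*Proof.* Build the intervals greedily. If the current interval starts at $\tau$, the next starts at the first $t$ for which $[\tau,t]$ is not $\delta$-stable. Call such a $t$ a *break*. Let $\tau'$ be this break, or $T+1$ if there is none.

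Let $\Psi_t=y_t\,\mathrm{Ent}(\kappa_t)\in[0,y_t\ln N]$, where $\mathrm{Ent}$ is Shannon entropy. Condition on the history at $\tau$, and let $\mathbb P'$ have density $y_{\tau'}/y_\tau$. Under $\mathbb P'$, the process $\kappa$ stopped at $\tau'$ is a martingale. Hence
$$\Psi_\tau-\mathbb E\Psi_{\tau'}=y_\tau\,\mathbb E'\,\mathrm{KL}(\kappa_{\tau'}\|\kappa_\tau).$$
With sums taken over the support of $\kappa_\tau$, we have
$$\begin{aligned}\delta^2\,\mathbb P'(\text{break})&\le\mathbb E'\sum_o\frac{\max_{\tau\le s\le\tau'}(\kappa_\tau(o)-\kappa_s(o))_+^2}{\kappa_\tau(o)}\\&\le4\,\mathbb E'\sum_o\frac{(\kappa_\tau(o)-\kappa_{\tau'}(o))_+^2}{\kappa_\tau(o)}\ \le\ 8\,\mathbb E'\,\mathrm{KL}(\kappa_{\tau'}\|\kappa_\tau).\end{aligned}$$
The three steps use Cauchy–Schwarz, Doob's $L^2$ inequality, and $x\ln x-x+1\ge(1-x)_+^2/2$. Thus
$$\mathbb E[y_{\tau'}\mathbf 1\{\text{break}\}]\le8\delta^{-2}(\Psi_\tau-\mathbb E\Psi_{\tau'}).$$

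Fix a dyadic range $(\lambda/2,\lambda]$, and telescope this inequality from the first break at which $y_t$ lies in the range. The expected number of later breaks with $y_t$ in the range is at most $16\delta^{-2}\ln N$. There are at most $4\ell+1$ ranges. So the expected number of breaks is at most an integer $B_0=O(\ell^2/\delta^2)$.

The same bound holds conditionally from any break onward. Applying Markov's inequality $j$ times shows that $2jB_0$ breaks occur with probability at most $2^{-j}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

Construct $\pi$ from the root downward. Suppose that $\pi$ and $\mu\diamond\pi$ reach $x$ with the same probability $\rho$, which is positive by smoothing. Let $Q_x(b,a)$ be the probability that a deviator $\phi\sim\mu$ who has reached $x$ plays $a$ when recommended $b$. This kernel depends on $\pi$ only at the strict ancestors of $x$, and
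$$(\mu\diamond\pi)[x,a]=\rho\sum_b\pi(b|x)Q_x(b,a).\tag{3}$$
So the fixed-point equations at $x$ hold exactly when $\pi(\cdot|x)$ is stationary for $Q_x$. This proves existence.

At a fixed point, $\pi[\sigma]\ge\mu(\phi_\sigma)\ge N^{-4}$. Let $e_k=1-\pi(a_k|x_k)$, and let $Y$ count the recommendations that differ from the path. Then
$$\mathbb E2^Y=\prod_k(1+e_k)\le\prod_k(1-e_k)^{-1}\le N^4 .$$
Markov's inequality gives $\mathbb P(Y>J)\le N^42^{-7\ell}\le N^{-3}$. ∎

### B.2 Proof of Proposition 3

For each $\sigma$, cut each recommendation string along its path after the $K'$-th entry that differs from the path, if there is one. A cut string is specified by at most $K'$ of at most $N-1$ off-path sequences, so there are at most $N^{K'}$ of them.

Represent a distribution on $\Phi^{K'}$ by the probability of playing the path to $\sigma$, for each $\sigma$ and each cut string. This is the sequence form of the deviator's own decision problem, which has perfect recall (von Stengel, 1996). It represents $\Delta_{K'}$ as an explicit polytope in $[0,1]^m$ with $m\le N^{K'+1}$.

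By (1), the map $\mu\mapsto\langle u^t,\mu\diamond\pi^t\rangle$ is linear in this representation, with coefficients in $[0,1]$. Run projected gradient ascent with step size $1/\sqrt T$, and play a fixed point $\pi^t$ of the current iterate $\mu^t$. The diameter and the gradient norms are at most $\sqrt m$, so the external regret is at most $m\sqrt T$ (Zinkevich, 2003). Since $\mu^t\diamond\pi^t=\pi^t$, inequality (2) gives $R_{K'}^T\le m\sqrt T+T/N^2$.

If $K>K'$, replace $\phi\in\Phi^K$ by a member of $\Phi^{J+1}$ that agrees with it until $J+1$ deviations have occurred. By Lemma 2, each coordinate of $\phi\diamond\pi^t$ changes by at most $N^{-3}$. This costs a further $T/N^2$. ∎

### B.3 Proof of Theorem 1

Proposition 3 gives $\mathsf T_K(N)\le4N^{2K+4}$ for finite $K$. Theorem 5 gives $\mathsf T_K(N)\le N^{O(\log N/\log\log N)}$ for all $K$.

For the lower bound, apply Theorem 4 with $X=1$, $A=\lfloor\sqrt N\rfloor$, and
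$$K_0=\min\{K,\lfloor\ell/(20\log_2\ell)\rfloor\}$$
in place of $K$. For large $N$, the tree has $K_0A+2\le N$ sequences, and
$$A/(18K_0^2\alpha^2)\ge N^{1/3},\qquad 8(800K_0^4\alpha^6)^{K_0}\le8\ell^{11K_0}<N .$$
So for every $T\le N^{K_0/3}$ and every learner, some reward sequence gives $R_K^T\ge R_{K_0}^T>T/N$. ∎

## Appendix C. Proofs for Section 4

Set
$$n=8K^2\alpha^2,\quad D=\Big\lfloor\log_2\frac A{n+1}\Big\rfloor,\quad d=KD,\quad L=nD+2,\quad\eta=(8L^2)^{-K}.$$
Then $1\le D\le\alpha$, $\ 2^D\ge A/(18K^2\alpha^2)$, and $L\le\min\{A,10K^2\alpha^3\}$. Also
$$D\Big(1-\frac1{2d}\Big)^n\le De^{-4K\alpha}\le A^{-3K}\le\eta.\tag{4}$$

### C.1 The hidden modification

**Actions.** At each $x_k$, name the nonzero actions as follows. There is a *digit* for each $v\in\{0,1\}^D$, and a *test* $(v,i)$ for each binary string $v$ with $|v|<D$ and each $i\in[n]$. Together with $0$, this uses at most $(n+1)2^D\le A$ actions. The remaining actions are *spare*. Write $\bar v$ for the test $(v,1)$ if $|v|<D$, and for the digit $v$ if $|v|=D$.

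**Time.** Split $[T]$ into $X2^d$ consecutive *cells* whose sizes differ by at most one. Index them lexicographically by $(j,y)\in\{0,1\}^d\times[X]$. The cells with first index $j$ form *period* $j$. Write $j=j_1\cdots j_K$ with $j_k\in\{0,1\}^D$.

**Hidden variables.** Draw independent bits $s_\omega\sim\mathrm{Bernoulli}(1/(2d))$ for all binary strings $\omega$ with $|\omega|<d$. Independently, draw uniform signs $\xi_1,\dots,\xi_T$. Let $\chi_{j,y}$ be the sign of the sum of the $\xi_t$ over cell $(j,y)$, with ties resolved as $+1$.

**The modification.** Suppose that $\phi$ arrives at $x_k$ after receiving $k-1$ digits, with concatenation $c$. It changes the recommendation as follows.

- Action $0$ and the spare actions become the first test $(\varnothing,1)$.
- A test $(v,i)$ becomes $\overline{v0}$ if $s_{cv}=1$. Otherwise it becomes $(v,i+1)$ if $i<n$, and $\overline{v1}$ if $i=n$.
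- Every digit becomes $0$.

Thus $\phi$ continues exactly when it receives a digit. At the final infoset $y$, after digits with concatenation $c$, it plays $\chi_{c,y}$ without consulting the recommendation. Hence $\phi\in\Phi^K$.

**Revelation.** For $t$ in period $j$, let $\mathcal F_t$ be generated by the learner's randomness, the signs $\xi_1,\dots,\xi_{t-1}$, and the bits $s_\omega$ for which the length-$d$ string $\omega10\cdots0$ is lexicographically at most $j$. In particular, for a proper prefix $\omega$ of $j$, the bit $s_\omega$ is revealed exactly when $\omega1$ is a prefix of $j$.

Call period $j$ *live* if $s_\omega=0$ whenever $\omega1$ is a prefix of $j$. This event lies in $\mathcal F_t$, is independent of the signs, and has probability at least $1/2$.

### C.2 Approximate fixed points reveal the period

An *outcome* is a nonzero action at some $x_k$, or the event of passing all $K$ infosets. Let $P_t$ and $P_t'$ be the outcome distributions of $\pi^t$ and of $\mathbb E[\phi\diamond\pi^t\mid\mathcal F_t]$. Under the opponent defined in Appendix C.3, $\pi^t$ is $\mathcal F_t$-measurable.

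**Lemma C.1.** *If $t$ lies in a live period $j$ and $\|P_t-P_t'\|_1\le\eta$, then $\prod_{k=1}^K\pi^t(j_k|x_k)\ge(2L)^{-K}$.*

*Proof.* Write $p_k=\pi^t(\cdot|x_k)$. The deviator reaches $x_k$ with the correct digits $j_1,\dots,j_{k-1}$ with probability $m_k=\prod_{i<k}p_i(j_i)$. Let $m_k'$ be its probability of reaching $x_k$ with any other digits, and put $e_k=m_k'+\eta$. Neither probability depends on the hidden variables. We prove by induction that
$$m_k\ge(2L)^{1-k},\qquad e_k\le(4L)^{k-1}\eta\qquad(1\le k\le K+1).$$
Both hold at $k=1$.

Let $Q$ be the conditional mean, given $\mathcal F_t$, of the transition matrix that $\phi$ applies at $x_k$ after the correct digits. The Markov chain with kernel $Q$ reaches $0$ within $L$ steps from every state. Each excursion from $0$ visits exactly one digit.

Consider the chain at $\bar v$, where $v$ is a proper prefix of $j_k$. If the next bit of $j_k$ is $1$, the relevant hidden bit is known to be zero, and the chain surely proceeds to $\overline{v1}$. If the next bit is $0$, the hidden bit is unrevealed. Each of the $n$ tests then sends the chain to $\overline{v0}$ with probability $1/(2d)$. By (4), the excursion visits $j_k$ with probability at least $1-\eta$. The cycle formula gives
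$$p^*(j_k)\ge\frac{1-\eta}L\ge\frac3{4L},\qquad p^*(\text{other digits})\le\eta .$$

Let $\rho_k$ be the probability that $\pi^t$ reaches $x_k$. The action probabilities at $x_k$ are $\rho_kp_k$ under $P_t$. Under $P_t'$ they are $m_kp_kQ$ plus a nonnegative vector of mass $m_k'$. These two vectors are within $\eta$ in the $1$-norm, so $|\rho_k-m_k|\le e_k$ and
$$m_k\|p_k-p_kQ\|_1\le2e_k .$$
By Lemma A.1, $p_k$ and $p^*$ differ on any set by at most
$$2Le_k/m_k\le2L(8L^2)^{k-1}\eta\le1/(4L).$$
Therefore $p_k(j_k)\ge1/(2L)$. Moreover,
$$m_{k+1}'\le m_k'+m_k\,p_k(\text{other digits})\le m_k'+\eta+2Le_k ,$$
so $e_{k+1}\le(2L+2)e_k\le4Le_k$. This completes the induction. ∎

### C.3 Proof of Theorem 4

In a round $t$ of cell $(j,y)$, the opponent selects the final infoset $y$ and sets the rewards as follows.

1. If the period is not live, all rewards are zero.
2. If it is live and $\|P_t-P_t'\|_1>\eta$, an outcome pays $1$ if it is more likely under $P_t'$ than under $P_t$, and $0$ otherwise.
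3. In the remaining case, every early exit pays $1/2$, and the final action $a\in\{\pm1\}$ pays $(1+a\xi_t)/2$.

Let $I_t=\mathbb E[\chi_{j,y}\xi_t\mid\xi_1,\dots,\xi_{t-1}]$. Since $\chi_{j,y}$ is nondecreasing in $\xi_t$, we have $0\le I_t\le1$.

In case 2, the conditional expected gain of $\phi$ over $\pi^t$ exceeds $\eta/2$. In case 3, the sign $\xi_t$ is independent of $\mathcal F_t$ and of all $\chi_{c,y}$ with $c\ne j$. The conditional expected gain is therefore
$$\tfrac12I_t\prod_k\pi^t(j_k|x_k)\ge\tfrac12\eta I_t$$
by Lemma C.1. So every live round has conditional expected gain at least $\eta I_t/2$.

Liveness is independent of $I_t$ and has probability at least $1/2$. Summing over rounds,
$$\mathbb ER_K^T\ge\frac\eta4\sum_{\text{cells }\mathcal C}\mathbb E\Big|\sum_{t\in\mathcal C}\xi_t\Big|\ge\frac\eta4\sum_{\mathcal C}\sqrt{|\mathcal C|/2}\ge\frac\eta8\min\{T,\sqrt{X2^dT}\}.$$
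The second step is Khintchine's inequality. For the third, either all cells have size at most one, or all have size at least $T/(2X2^d)$. Substituting the bounds on $L$ and $2^D$ proves the theorem. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 6

Write $v(\pi,u)_\phi=\langle u,\phi\diamond\pi-\pi\rangle$. We claim that for all $n\ge1$, $r$ and $\delta>0$, some policy $\pi$ satisfies
$$U_{n-1}(r+v(\pi,u))\le U_n(r)+2\delta\qquad\text{for all }u\in[0,1]^\Sigma.\tag{5}$$
Since $W_0=0$ and $U_T(0)=\sup_\mu W_T(\mu)$, applying (5) in every round with $\delta=\varepsilon/(2T)$ proves the lemma.

The set of all vectors $r+v(\pi,u)$ is compact, and the affine functions defining $U_{n-1}$ are uniformly Lipschitz. So there are finitely many $\mu^i\in\Delta_\infty$ such that, for all $\pi$ and $u$,
$$U_{n-1}(r+v(\pi,u))\le\max_if_i(\pi)+\delta,$$
where
$$f_i(\pi)=\langle\mu^i,r\rangle+\|\mu^i\diamond\pi-\pi\|_1+W_{n-1}(\mu^i).$$
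Let $\lambda(\pi)$ be the probability vector proportional to $(f_i(\pi)-\max_{i'}f_{i'}(\pi)+\delta)_+$, and put $\mu(\pi)=\sum_i\lambda_i(\pi)\mu^i$. Both are continuous in $\pi$.

With $y=\mu(\pi)\diamond\pi$ and $y[x]=\sum_ay[x,a]\le1$, define
$$F(\pi)(a|x)=(1-y[x])\,\pi(a|x)+y[x,a].$$
This is a continuous map from the product of action simplices to itself, so it has a fixed point $\pi$. There $y[x,a]=y[x]\pi(a|x)$ for all $(x,a)$, and induction from the root gives $y=\pi$ in sequence form. Thus $\pi$ is a fixed point of $\mu(\pi)$.

A fixed-point martingale may therefore start at $(\mu(\pi),\pi)$, move to $\mu^i$ with probability $\lambda_i(\pi)$, and continue nearly optimally. Hence
$$\max_if_i(\pi)-\delta\le\sum_i\lambda_i(\pi)f_i(\pi)\le\langle\mu(\pi),r\rangle+W_n(\mu(\pi))\le U_n(r),$$
which proves (5). ∎

### D.2 Proof of Lemma 7

Throughout, $N$ is sufficiently large. Set
$$g=\lceil8\log_2\ell\rceil,\qquad G=13\ell,\qquad\theta=\frac{\log_2\ell}{4G},\qquad Z=G+\lceil5\ell/\theta\rceil,$$
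$$\Gamma=\sqrt\ell,\qquad S=\lfloor8\ell/\log_2\ell\rfloor,\qquad T=N^3(N+1)^S2^Z .$$
Then $T=2^{O(\ell^2/\log\ell)}$.

Fix a fixed-point martingale and a sequence $\sigma$. The difference
$$d_t=\pi_t[\sigma]-(\mu_{t+1}\diamond\pi_t)[\sigma]$$
has conditional mean zero, so $\mathbb E|d_t|=2\,\mathbb E(d_t)_+$. As there are at most $N$ sequences, it suffices to prove
$$\mathbb E\sum_{t=1}^T(d_t)_+\le6TN^{-3}.\tag{6}$$

Let $x_1,\dots,x_h$ be the infosets on the path to $\sigma$, and rename the action on the path as $0$ at each of them. Write $p_k=\pi_t(\cdot|x_k)$ and $\rho_k=\prod_{i<k}p_i(0)$, leaving the dependence on $t$ implicit. By Lemma 2, $\rho_k\ge N^{-4}$ for all $k\le h+1$.

#### Step 1: Queries and walkers

An *off-path pair* is a pair $(k,b)$ with $b\ne0$ an action at $x_k$. We call $k$ its position. There are at most $N-1$ such pairs. A *query* $q$ is a set of off-path pairs with distinct positions. It stands for the recommendation string with these entries and zeros elsewhere. Let $k(q)$ be its largest position, with $k(\varnothing)=0$.

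The *answer* $o_q(\phi)$ is the first off-path pair that $\phi$ plays on this string. If there is none, the answer is $\bot$, whose position is $\infty$. Define
$$E_q=\{\phi:\ o_q(\phi)\text{ has position at least }k(q)\},\qquad\kappa_t(o|q)=\mu_t(o_q=o\mid E_q).$$
Since $\phi_\sigma\in E_q$, we always have $\mu_t(E_q)\ge N^{-4}$.

A *walker* simulates the deviator. Its state is a pair $(q,o)$, initially with $q=\varnothing$ and $o\sim\kappa_t(\cdot|\varnothing)$. When *fed* a recommendation $b$ at position $k$, it acts as follows.

1. If $b\ne0$, it adds $(k,b)$ to $q$ and draws a new $o\sim\kappa_t(\cdot|q)$.
2. It plays $a$ if $o=(k,a)$, and plays $0$ otherwise.

Up to and including its first nonzero action, a walker has the same law of play as $\phi\sim\mu_t$ on every recommendation string. Indeed, let $q'=q\cup\{(k,b)\}$ with $k>k(q)$. The two strings agree before position $k$, so $E_{q'}$ is the event that $o_q$ has position at least $k$. The walker thus survives from $q$ to $q'$ with probability $\mu_t(E_{q'})/\mu_t(E_q)$, and these ratios telescope.

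For each $q$, the vector $(\mu_t(E_q\cap\{o_q=o\}))_o$ is a martingale. There are at most $N^J$ queries with $|q|\le J$. Apply Lemma A.2 to each with $j=(J+3)\ell+1$. With probability at least $1-N^{-3}$, the following holds:

> For every $q$ with $|q|\le J$ and each $\delta\in\{1/\ell,N^{-4}\}$, the set $[T+1]$ splits into at most $\ell^5/\delta^2$ intervals that are $\delta$-stable for $\kappa_t(\cdot|q)$.

The exceptional event contributes at most $TN^{-3}$ to (6). From now on, fix a realization of the martingale with this property. All remaining randomness is auxiliary.

#### Step 2: Batches and levels

The *profile* of a time $t$ is the vector $(\lfloor\log_\Gamma(1/\rho_k)\rfloor)_{k\le h+1}$. It is nondecreasing, starts at zero, and takes values in $\{0,\dots,S\}$. It is determined by the position, if any, at which it first reaches or exceeds each of $1,\dots,S$. So there are at most $(N+1)^S$ profiles.

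Divide the times of each profile into *batches* of size $2^Z$. At most $(N+1)^S2^Z=TN^{-3}$ times are left over. Fix a batch, and write $\langle\cdot\rangle$ for the average over its times. To prove (6), it remains to show
$$\langle(d_t)_+\rangle\le4N^{-3}.\tag{7}$$

List the batch in increasing order. For $0\le z\le Z$, split the list into $2^z$ consecutive parts of equal size, called *$z$-parts*. If $I$ is the $z$-part containing $t$, define
$$\kappa_t^z(o|q)=\min\{\kappa_s(o|q):\ \min I\le s\le\max I+1\}$$
for $|q|\le J$. Put $\kappa_t^z(o|q)=0$ for $|q|>J$. These quantities are nondecreasing in $z$ and at most $\kappa_t(o|q)$. We can therefore attach to every draw of $o$ a *level* $\zeta\in\{0,\dots,Z,\infty\}$ such that
$$\mathbb P_t(o,\ \zeta\le z\mid q)=\kappa_t^z(o|q)\qquad(0\le z\le Z).$$

A $z$-part contains $2^i$ of the $(z+i)$-parts. Each boundary between consecutive stable intervals cuts at most one of their windows $[\min I,\max I+1]$. Hence, for $|q|\le J$ and $z+i\le Z$, the average of $\mathbb P_t(\zeta>z+i\mid q)$ over any $z$-part is at most $\delta+\ell^5\delta^{-2}2^{-i}$. The two values of $\delta$ give, on every $z$-part,
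$$\operatorname{avg}_t\mathbb P_t(\zeta>z+g\mid q)\le2/\ell\qquad\text{if }z+g\le Z,\tag{8}$$
$$\operatorname{avg}_t\mathbb P_t(\zeta>z+G\mid q)\le2N^{-4}\qquad\text{if }z+G\le Z.\tag{9}$$

Call a walker *sound* if all its draws have had finite level, and include this flag in its state. Feed a walker independent recommendations from $\pi_t$. Since $\pi_t$ is a fixed point, it plays $0$ at all positions before $k$ with probability $\rho_k$. Let $\Lambda_k$ be the law of its state conditional on that event.

We have $\kappa_t^Z\le\kappa_{t+1}$. So the probability of passing all positions while remaining sound is at most $(\mu_{t+1}\diamond\pi_t)[\sigma]$. It follows that
$$(d_t)_+\le\rho_{h+1}\,\Lambda_{h+1}(\text{not sound}).\tag{10}$$

#### Step 3: Sampling histories without the policy

The following procedure returns a walker together with a *label* in $\{0,\dots,Z,\infty\}$.

> **Algorithm 1.**
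>
> $\mathrm{Sample}(1)$: Create a walker, and let $\zeta$ be the level of its initial draw. Return it with label $\zeta$ if $\zeta\le G$, and with label $\infty$ otherwise.
>
> $\mathrm{Sample}(k+1)$: Set $b=0$ and $z=0$, and repeat the following steps.
> 1. Obtain a fresh walker from $\mathrm{Sample}(k)$, with label $z'$. Set $z\leftarrow\max\{z,z'\}$.
> 2. Feed it $b$ at position $k$.
> 3. If this caused a draw, of level $\zeta$, test whether $z'\le Z-G$ and $\zeta\le z'+G$. If so, set $z\leftarrow\max\{z,\zeta\}$. Otherwise set $z\leftarrow\infty$.
> 4. Let $b$ be the action it played. If $b=0$, return this walker with label $z$.

**Lemma D.1 (Properties of the sampler).**

*(a) $\mathrm{Sample}(k)$ terminates almost surely, and its walker has law $\Lambda_k$. The loop of $\mathrm{Sample}(k+1)$ feeds each $b$ to an expected $p_k(b)/p_k(0)$ walkers.*

*(b) Consider a finite transcript of draws, including those in recursive calls, after which the current label is $z<\infty$. Its probability, as a function of $t$, is constant on every $z$-part.*

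*(c) A walker with a finite label is sound and has $|q|\le J$.*

*Proof.* We prove (a) by induction on $k$. The case $k=1$ is immediate. The successive values of $b$ in $\mathrm{Sample}(k+1)$ form an excursion from $0$ of the chain $Q_{x_k}$ in (3). Since $\mu_t(\phi_\sigma)>0$, every state moves to $0$ with positive probability. Since $\pi_t$ is a fixed point, $p_k$ is stationary. The cycle formula now gives the expected counts.

Each fresh walker is independent of the recommendation that it is fed. So the returned walker has state $s$ with probability
$$\sum_b\frac{p_k(b)}{p_k(0)}\ \mathbb P(\text{a walker with law }\Lambda_k\text{, fed }b\text{, plays }0\text{ and has new state }s),$$
which equals $\Lambda_{k+1}(s)$.

A finite label is the maximum of the levels of all draws made so far, which gives (c). For (b), every query is determined by the earlier draws. A draw with outcome $(o,\zeta)$ has probability $\kappa_t^\zeta(o|q)-\kappa_t^{\zeta-1}(o|q)$, where $\kappa_t^{-1}=0$. For $\zeta\le z$, this is constant on $z$-parts. ∎

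#### Step 4: An exponential moment of the label

Put $w(z)=2^{\theta z}$ for finite $z$, and $w(\infty)=0$. Note that $w(G)=\ell^{1/4}$ and $w(Z-G)\ge N^5$. Let $M_k$ be the expectation of $w$ at the label returned by $\mathrm{Sample}(k)$. It is a function of $t$.

**Lemma D.2 (Moment bound).** *For all $k\le h+1$, we have $\langle\rho_kM_k\rangle\le N$.*

*Proof.* Consider a draw processed in line 3. Define its *rise* to be $w(\zeta)-w(z)$ if it raises the label $z$ to a finite value $\zeta$, and zero otherwise. Let $D_k$ be the expected total rise in the loop of $\mathrm{Sample}(k+1)$, excluding recursive calls.

The weight of the returned label is at most the total rise plus the sum of $w(z')$ over the walkers used. By Lemma D.1(a),
$$M_{k+1}\le M_k/p_k(0)+D_k.\tag{11}$$

To bound $D_k$, let $n_t(q,z',z)$ be the expected number of draws in this loop that are made at query $q$, by a walker with label $z'$, when the current label is $z<\infty$. By Lemma D.1(b), it is constant on $z$-parts. Such a draw has a positive rise only if $|q|\le J$ and $z<\zeta\le z'+G\le Z$. There are two cases.

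- If $\zeta\le z+g$, the rise is at most $(1-2^{-\theta g})w(\zeta)\le\theta g\,\ell^{1/4}w(z')$.
- If $\zeta>z+g$, the rise is at most $\ell^{1/4}w(z')$. This case requires $z+g<Z$, so by (8) its probability averages to at most $2/\ell$ on each $z$-part.

Let $\gamma=\ell^{1/4}(\theta g+2/\ell)=O(\ell^{-3/4}\log^2\ell)$. Averaging each term first over $z$-parts gives
$$\langle D_k\rangle\le\gamma\Big\langle\sum_{q,z',z}n_t(q,z',z)\,w(z')\Big\rangle\le\gamma\Big\langle M_k\frac{1-p_k(0)}{p_k(0)}\Big\rangle .$$
The second inequality holds because only walkers fed a nonzero recommendation make a draw. Within a batch, $\rho_{k+1}=\rho_kp_k(0)$ varies by a factor of at most $\Gamma$. Therefore
$$\langle\rho_{k+1}D_k\rangle\le\Gamma\gamma\,\langle\rho_kM_k(1-p_k(0))\rangle.\tag{12}$$

Define $V_k=\ell^{1/4}+\sum_{i<k}\rho_{i+1}D_i$. For each $t$ it is finite and nondecreasing in $k$. Also $\rho_kM_k\le V_k$, by (11) and $M_1\le\ell^{1/4}$.

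Split $[h]$ into at most $S+1$ intervals on which the profile of the batch is constant. On one such interval $[k_1,k_2]$, every time in the batch satisfies
$$\sum_{k=k_1}^{k_2}(1-p_k(0))\le\ln\frac{\rho_{k_1}}{\rho_{k_2}}+1\le\ln\Gamma+1 .$$
Summing (12) over the interval yields
$$\langle V_{k_2+1}\rangle\le\langle V_{k_1}\rangle+\Gamma\gamma(1+\ln\Gamma)\langle V_{k_2+1}\rangle .$$
The coefficient $\Gamma\gamma(1+\ln\Gamma)$ is $O(\ell^{-1/4}\log^3\ell)$, hence at most $1/2$. So $\langle V_k\rangle$ at most doubles on each interval, and $\langle V_{h+1}\rangle\le2^{S+1}\ell^{1/4}\le N$. ∎

#### Step 5: Infinite labels are rare

Let $f_k$ be the probability that $\mathrm{Sample}(k)$ returns the label $\infty$. For $b\ne0$, let $e_{k,b}$ be the probability that its walker has a finite label and, when fed $b$, fails the test in line 3.

A union bound with Lemma D.1(a) gives
$$p_k(0)f_{k+1}\le f_k+\sum_{b\ne0}p_k(b)e_{k,b}.$$
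Multiply by $\rho_k$ and telescope. By (10) and Lemma D.1(c),
$$(d_t)_+\le\rho_{h+1}f_{h+1}\le f_1+\sum_{k=1}^h\sum_{b\ne0}\rho_kp_k(b)\,e_{k,b}.\tag{13}$$

Let $q$ and $z'$ be the walker's query and finite label before it is fed. Every failure of the test falls under one of three cases.

1. **$|q|=J$.** The contribution to (13) is at most the probability that a recommendation string from $\pi_t$ has a $(J+1)$-th nonzero entry. This is at most $N^{-3}$ by Lemma 2.
2. **$z'>Z-G$.** By Markov's inequality and Lemma D.2, the average contribution is at most $\sum_{k\le h}\langle\rho_kM_k\rangle/N^5\le N^{-3}$.
3. **$|q|<J$, $z'\le Z-G$ and $\zeta>z'+G$.** By Lemma D.1(b), the probability of each pair $(q,z')$ is constant on $z'$-parts. Bound $\rho_kp_k(b)$ by one and apply (9) to the query $q\cup\{(k,b)\}$. Each of the at most $N-1$ off-path pairs contributes at most $2N^{-4}$ on average.

Finally, (9) with $z=0$ gives $\langle f_1\rangle\le2N^{-4}$. The average of (13) is therefore at most $4N^{-3}$. This proves (7), hence (6) and Lemma 7. ∎
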